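# A Short Proof of Same-Side Contraction for the Range-Only Bearing Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that measures only its range to a landmark must reconstruct the bearing from its own motion. Marcantoni, Jayawardhana and Bunte proposed a scalar estimator for this task and analyzed it by contraction theory, under a cone condition and two gain bounds. We give a shorter proof. Measuring the bearing as an unsigned angle from the direction of motion removes the sign function, and the gain bounds merge into one inequality. The mean value theorem then gives contraction, at an explicit rate, between estimates that satisfy the cone condition on the same side of the line of motion. Suppose also that the true bearing satisfies the cone condition, the relative steps have an infinite sum, and the small-angle error is negligible. Then a bearing estimate that stays on the landmark's side converges, and on a straight path the position estimate tends to the landmark or its mirror image. For a constant gain and vanishing steps, we remove the condition on the true bearing. Examples show that the original statements need qualification. In particular, a curved path does not guarantee convergence.

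## I. Introduction

Acoustic and radio sensors tell a mobile agent how far away a landmark is, but not in which direction. Range-only localization and mapping therefore relies on combining successive ranges with the agent's displacement. Adaptive estimators [3], Kalman filters [4] and least-squares methods [5] have been used for this purpose. They exploit the fact that differences of squared ranges are linear in the unknown position.

Marcantoni, Jayawardhana and Bunte [1] proposed an estimator that stores a single angle per landmark. Estimators of this kind were later combined with formation control [2]. The main result of [1], Proposition III.1, gives gain bounds for contraction. Its proof treats two signs separately, solves a pair of Jacobian inequalities for the gain in each case, and invokes the theorem of Lohmiller and Slotine [6]. Propositions III.2 and III.3 then address curved and straight paths through a uniqueness argument for steady states. We know of no other proof of these results. All our comments refer to the arXiv version of [1].

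In this paper, we replace that analysis by a change of variable and one triangle inequality. The same formula gives the Jacobian bound, a contraction rate, and a feasible gain. No sign cases, variational system or external theorem are needed.

We do not prove the three propositions word for word, because in that form they are false. Their status is as follows.

- **Proposition III.1.** We prove its Jacobian bound under the same hypotheses, with an explicit margin. Contraction follows for solutions in the cone on the same side of the line of motion. It is exponential if the relative steps are bounded below. A feasible gain exists at each step, which is what the proof in [1] checks, but a constant one need not exist.
- **Proposition III.2.** A curved path does not imply convergence. What decides convergence is whether the estimate ends up on the landmark's side. We prove that this is necessary and sufficient for a constant gain and relative steps that tend to zero with an infinite sum. When the true bearing is in the cone and on the estimate's side, we also obtain the exponential bound intended in [1], under its small-angle convention and for relative steps bounded below.
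- **Proposition III.3.** It holds for relative steps with an infinite sum and a negligible small-angle error. We prove this when the true bearing is in the cone, and also when the gain is constant and the steps tend to zero.

The derivative we use is the Jacobian computed in [1]. The mean value argument is the scalar case of a standard contraction principle; see [6], and [7] for the role of uniformity. Our gain is the classical optimal step of Richardson's iteration [8]. The weighted error in Section III-C is, up to scaling and a square root, the bearing term of the storage function in [9, eq. (25)].

Section II sets out the problem. Section III contains the proofs, and Section IV gives the examples that force the qualifications above.

## II. Preliminaries and Problem Formulation

### A. System description and estimator

The agent position $p(k)\in\mathbb R^2$ and the range to a static landmark $l^*$ obey

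$$p(k+1)=p(k)+Tu(k),\qquad y(k)=\|l^*-p(k)\|, \tag{1}$$

with $T>0$, $u(k)\ne0$ and $y(k)>0$. Bearings are taken modulo $2\pi$, and $|\theta_1-\theta_2|\in[0,\pi]$ denotes their distance on the circle. Put $v(\theta)=(\cos\theta,\sin\theta)$ and $w(\theta)=(\sin\theta,-\cos\theta)$. The true bearing $\theta^*(k)$ is defined by $l^*=p(k)+y(k)v(\theta^*(k))$. We omit the argument $k$ when no confusion can arise.

The estimator of [1] is $\theta(k+1)=f(\theta(k),k)$, where

$$f(\theta,k)=\theta+\frac{T}{y}\langle u,w(\theta)\rangle+\gamma\,\operatorname{sign}\langle u,w(\theta)\rangle\,\beta, \tag{2}$$

$$\beta=y(k+1)^2-\|y\,v(\theta)-Tu\|^2 .$$

The landmark estimate is $l=p+y\,v(\theta)$ and the bearing error is $e=\theta^*-\theta$. The gain $\gamma>0$ may depend on $k$ unless stated otherwise.

Fix $0<c<1$. The hypotheses of [1] are the cone condition

$$|\langle u,w(\theta)\rangle|\ge c\|u\| \tag{3}$$

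and the gain bounds

$$\frac1{2cy^2}<\gamma<\frac{2y-T\|u\|}{2Ty^2\|u\|}. \tag{4}$$

A sequence of bearings is *admissible* if it satisfies (3) for all $k$.

### B. Notation and two elementary facts

We use the relative step $a$, the normalized gain $b$, and two constants:

$$a=\frac{T\|u\|}{y},\qquad b=2\gamma Ty\|u\|,\qquad \alpha=\arcsin c,\qquad \kappa=1-\sqrt{1-c^2}.$$

The *line of motion* passes through $p(k)$ in the direction $u(k)$. Two bearings are *on the same side* if they point into a common closed half-plane bounded by this line. Condition (3) says that $\theta$ makes an angle of at least $\alpha$ with the line. This gives the first fact.

**(F1)** A bearing at distance less than $\alpha$ from one that satisfies (3) lies strictly on the same side. If both satisfy (3), distance less than $2\alpha$ suffices.

The second fact follows by subtracting $\eta$ from both sides and iterating.

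**(F2)** If $z(k+1)\le(1-\mu(k))z(k)+\mu(k)\eta$ for $k\ge k_0$, with $\mu(k)\in[0,1]$, then

$$z(k)-\eta\le (z(k_0)-\eta)\prod_{j=k_0}^{k-1}(1-\mu(j)).$$

In particular, $\limsup z\le\eta$ when $\sum\mu(k)=\infty$.

## III. Analysis of the Relative Bearing Estimator

Since $y(k+1)=\|y\,v(\theta^*)-Tu\|$, expanding the two squares in $\beta$ gives

$$\beta=2Ty\,\langle u,v(\theta)-v(\theta^*)\rangle=2T\langle u,l-l^*\rangle. \tag{5}$$

Let $\psi$ be the direction of $u$. Write $\theta=\psi+s\varphi$ and $\theta^*=\psi\pm\varphi^*$, with $s=\pm1$ and $\varphi,\varphi^*\in[0,\pi]$. Then $\langle u,w(\theta)\rangle=s\|u\|\sin\varphi$ and $\langle u,v(\theta)\rangle=\|u\|\cos\varphi$. For $0<\varphi<\pi$, and also for $\varphi=\varphi^*$, the estimator becomes

$$f(\psi+s\varphi,k)=\psi+sF(\varphi),\qquad F(\varphi)=\varphi+a\sin\varphi+b(\cos\varphi-\cos\varphi^*). \tag{6}$$

Thus one smooth function $F$ describes both sides. Condition (3) reads $\varphi\in[\alpha,\pi-\alpha]$.

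### A. Contraction analysis

**Proposition 1.**

(i) *If (4) holds at time $k$, there is $\lambda(k)\in(0,1-\kappa a(k))$ such that $|\partial f/\partial\theta|\le\lambda(k)$ at every bearing satisfying (3). Any two such bearings on the same side satisfy*

$$|f(\theta_1,k)-f(\theta_2,k)|\le\lambda(k)\,|\theta_1-\theta_2|.$$

(ii) *Let (4) hold for all $k$. Let $\theta_1,\theta_2$ be admissible solutions that are on the same side at all times, which is automatic if $|\theta_1(0)-\theta_2(0)|<2\alpha$. Then*

$$|\theta_1(k)-\theta_2(k)|\le\Lambda(k)\,|\theta_1(0)-\theta_2(0)|,\qquad \Lambda(k):=\prod_{j<k}\lambda(j)\le \exp\Big(-\kappa\sum_{j<k}a(j)\Big).$$

(iii) *A gain satisfying (4) at time $k$ exists if and only if $T\|u(k)\|<\frac{2c}{1+c}\,y(k)$. In that case one may take*

$$\gamma(k)=\frac1{(1+c)\,T\,y(k)\,\|u(k)\|}. \tag{7}$$

*Proof.* Multiplying (4) by $2Ty\|u\|$ turns it into $a/c<b<2-a$, that is,

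$$q:=\max\{1-cb,\ b-1\}<1-a. \tag{8}$$

On the interval $[\alpha,\pi-\alpha]$ we have $c\le\sin\varphi\le1$, so

$$|F'(\varphi)|\le|1-b\sin\varphi|+a|\cos\varphi|\le q+a\sqrt{1-c^2}=:\lambda<1-\kappa a. \tag{9}$$

By (6), $\partial f/\partial\theta=F'$, and the mean value theorem on this interval gives (i).

Iterating (i) gives (ii). A distance below $2\alpha$ stays below $2\alpha$, so (F1) keeps the two solutions on the same side.

Finally, $q$ is smallest when $1-cb=b-1$, that is, at $b=2/(1+c)$. There $q=1-2c/(1+c)$. Comparing with (8) gives (iii). $\square$

If $\inf_k a(k)>0$, part (ii) is exponential contraction as defined in [1]. By (iii), the condition $T\|u\|_\infty<\frac{2c}{1+c}\min_k y(k)$ of [1] makes (4) feasible at every step. Part (iii) also shows that (4) forces $a<1$.

### B. Convergence analysis

The true bearing solves the estimator equation up to a small residual. In complex notation,

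$$l^*-p(k+1)=(l^*-p(k))\big(1-a\,\mathrm e^{-\mathrm i(\theta^*-\psi)}\big). \tag{10}$$

For $a<1$, the logarithmic series shows that $\theta^*$ changes by $\sum_{n\ge1}a^n\sin(n(\theta^*-\psi))/n$. The first term is the prediction term in (2), and $\beta=0$ at $\theta^*$. Hence

$$\theta^*(k+1)=f(\theta^*(k),k)+\rho(k),\qquad |\rho|\le\frac{a^2}{2(1-a)}. \tag{11}$$

The small-angle convention of [1, Assumption III.1] discards $\rho$. We keep it, and call it *negligible* if $\rho(k)/a(k)\to0$. This covers both that convention and the exact model with $a(k)\to0$. Put

$$\varepsilon=\sup_k\frac{|\rho(k)|}{\kappa a(k)}.$$

The proof in [1] applies contraction to the true bearing, and so needs (3) along $\theta^*$. We assume this for now and remove it in Section III-C.

**Proposition 2.** *Let (4) hold for all $k$. Let the estimate $\theta$ and the true bearing $\theta^*$ be admissible and on the same side at all times. The side condition is automatic if $|e(0)|<2\alpha$ and $\varepsilon<2\alpha$. Then*

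$$|e(k)|\le\Lambda(k)|e(0)|+(1-\Lambda(k))\,\varepsilon. \tag{12}$$

*If $\sum a(k)=\infty$ and $\rho$ is negligible, then $e(k)\to0$.*

*Proof.* Whenever the two bearings are on the same side, Proposition 1(i) and (11) give

$$|e(k+1)|\le\lambda|e(k)|+|\rho|\le\lambda|e(k)|+(1-\lambda)\varepsilon. \tag{13}$$

If $|e(0)|$ and $\varepsilon$ are below $2\alpha$, then (13) and (F1) preserve the side condition by induction. Fact (F2) with $\mu=1-\lambda\ge\kappa a$ gives (12). For negligible $\rho$, apply (F2) from a late time $k_0$, with $\eta$ arbitrarily small. $\square$

With $\rho$ discarded, (12) reads $|e(k)|\le\Lambda(k)|e(0)|$. The bound $\|l-l^*\|\le y|e|$ transfers convergence to the position estimate whenever the range is bounded.

The uniqueness of steady states in [1] follows directly from (5). If $l(k)=\bar l$ for all $k$, then $\|\bar l-p(k+1)\|=y(k+1)$, so $\beta=0$. Thus $\bar l-l^*$ is orthogonal to every $u(k)$, and two independent velocities force $\bar l=l^*$. This excludes a wrong estimate that stands still. It does not exclude one that keeps moving, as Example 1 will show.

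**Proposition 3.** *Let the agent move on a line $L$, possibly reversing direction, and let $l^{**}$ be the reflection of $l^*$ in $L$. Let (4) hold for all $k$, and let $\theta$ and $\theta^*$ be admissible. Denote by $D(k)$ the smaller of the bearing errors relative to $l^*$ and $l^{**}$. Then (12) holds with $D$ in place of $|e|$. If $\sum a(k)=\infty$ and $\rho$ is negligible, then $l(k)$ converges to $l^*$ or to $l^{**}$.*

*Proof.* The point $l^{**}$ produces the same ranges as $l^*$, and hence the same estimator. Its bearing is admissible and has residual $-\rho$.

Let $\hat l(k)$ be whichever of the two points is on the side of $\theta(k)$. It is the one that attains $D(k)$. Let $D^+(k)$ be the bearing error at time $k+1$ relative to $\hat l(k)$. By (13),

$$D(k+1)\le D^+(k)\le\lambda D(k)+|\rho|.$$

Fact (F2) gives (12) and, under the extra hypotheses, $D\to0$. Then $D^+\to0$ as well. Once $D^+(k)<\alpha$, (F1) gives $\hat l(k+1)=\hat l(k)$, so $\hat l$ is eventually constant. Finally, $\|l-\hat l\|\le yD$, and $y$ is bounded because $y\sin\varphi^*=\operatorname{dist}(l^*,L)$ and $\sin\varphi^*\ge c$. $\square$

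For several landmarks the estimators are uncoupled, so each proposition applies to each landmark separately.

### C. A true bearing outside the cone

The statements in [1] can also be read as imposing (3) on the estimate alone. To cover that reading, we weight the error by the square root of the range.

**Proposition 4.** *Let $\gamma$ be constant and satisfy (4) for all $k$, and let $\theta$ be admissible. Assume that $\sum a(k)=\infty$ and that $a(k)\le\kappa/6$ for large $k$. If $\theta$ and $\theta^*$ are on the same side for all large $k$, then*

$$\limsup_{k\to\infty}\,\sin\frac{|e(k)|}2\le\frac{10}\kappa\,\limsup_{k\to\infty}\,a(k)^{3/4}. \tag{14}$$

*On a straight path, (14) holds for $D$ without any side condition. If moreover $a(k)\to0$, then:*

(i) *$e(k)\to0$ if and only if $\theta$ and $\theta^*$ are on the same side for all large $k$;*

(ii) *on a straight path, $l(k)$ converges to $l^*$ or to $l^{**}$.*

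*Proof.* Consider a large $k$ at which the two bearings are on the same side. Put

$$t=\tfrac12|\varphi-\varphi^*|=\tfrac12|e(k)|,\qquad m=\tfrac12(\varphi+\varphi^*),\qquad g=b\sin m-a\cos m\ge-1.$$

The sum-to-product formulas give

$$\tfrac12|F(\varphi)-F(\varphi^*)|=|t-g\sin t|,\qquad \tfrac12\big(F'(\varphi)+F'(\varphi^*)\big)=1-g\cos t.$$

If $t-g\sin t\ge0$, this number lies in $[0,\pi]$, where the sine is below its tangent at $t$. Otherwise its modulus is at most $(g-1)\sin t$. Therefore

$$|\sin(t-g\sin t)|\le\max\{1-g\cos t,\ g-1\}\,\sin t.$$

Both entries of the maximum are at most $1-\kappa a/12+(a/2)\cos\varphi^*$. For the first, use (9) and $F'(\varphi^*)\le1+a\cos\varphi^*$. For the second, $a<b<2-a$ gives

$$g\le\sqrt{a^2+b^2}\le b+\tfrac5{12}a<2-\tfrac7{12}a.$$

By (10), the change of range compensates for the cosine term:

$$\sqrt{y(k+1)/y(k)}=(1-2a\cos\varphi^*+a^2)^{1/4}\le\exp\big(-\tfrac a2\cos\varphi^*+\tfrac{a^2}4\big).$$

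Let $r=(2c\gamma)^{-1/2}$ and $W=\sqrt{y/r}\,\sin(|e|/2)$. By (8), $(y/r)^2=cb/a$ lies in $(1,2/a)$. Combining the bounds above with (11) and $y(k+1)\le(1+a)y(k)$ yields

$$W(k+1)\le \exp\big(-\tfrac{\kappa a}{12}+\tfrac{a^2}{4}\big)W(k)+\tfrac12\sqrt{1+a}\,(2/a)^{1/4}|\rho|.$$

Since $a\le\kappa/6$, it follows that

$$W(k+1)\le\big(1-\tfrac{\kappa a}{25}\big)W(k)+\tfrac25a^{7/4}. \tag{15}$$

Now (F2) and $W\ge\sin(|e|/2)$ give (14). This proves sufficiency in (i), and necessity follows from (F1).

On a straight path, apply (15) to $\hat l(k)$ and use $D(k+1)\le D^+(k)$. This gives (14) for $D$, and $D,D^+\to0$ when $a\to0$. The proof of Proposition 3 then finishes the argument, with $y$ bounded because $\sin\varphi^*\ge c-D$. $\square$

## IV. Examples

The following examples show why the statements of [1] must be qualified. All three are exact.

**Example 1 (a curved path without convergence).** Take $l^*=0$, $c=1/2$, $\gamma=3$ and $p(k)=(\cos k\tau,-\sin k\tau)$, with $0<\tau\le1/4$. Then

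$$y=1,\qquad a=2\sin(\tau/2),\qquad b=6a,\qquad \psi(k+1)=\psi(k)-\tau.$$

The true bearing is $\theta^*=\psi-\varphi^*$ with $\varphi^*=(\pi-\tau)/2$. It is admissible, and (8) holds.

By (6), $\theta(k)=\psi(k)+s\varphi$ with constant $\varphi\in(0,\pi)$ is a solution whenever

$$G(\varphi):=F(\varphi)-\varphi=a(\sin\varphi+6\cos\varphi-3a)=-s\tau.$$

We have $G(\pi/3)>3a$, $G(2\pi/3)<-2a$ and $\tau<2a$. So for each sign $s$ there is a root $\varphi_s\in(\pi/3,2\pi/3)$, and the corresponding solution is admissible.

The solution with $s=+1$ stays at distance at least $2\pi/3$ from both the true bearing and the other solution. This refutes contraction across the two sides, and also [1, Proposition III.2]. The failure persists for arbitrarily small steps. It also persists under the small-angle convention, which only replaces $\tau$ by $\sin\tau$ in the root equation.

The solution with $s=-1$ is on the landmark's side. Its error is a nonzero constant, because $G(\varphi^*)=\sin\tau\ne\tau$. Thus the residual term in (12) cannot be omitted in the exact model.

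**Example 2 (summable steps).** Take $l^*=(0,1)$, $p(0)=0$, $c=1/2$, $\gamma=3$ and $Tu(k)=(\delta2^{-k},0)$. For small $\delta>0$, condition (8) holds at all times. One step moves an estimate by at most $a+2b$, so its total movement is $O(\delta)$.

The solutions starting at $\pi/3$ and $2\pi/3$ therefore remain admissible and on the landmark's side, while $\theta^*=\pi/2+O(\delta)$. They approach neither each other, nor the true bearing, nor its mirror image. The condition $\sum a(k)=\infty$ cannot be dropped.

**Example 3 (no constant gain).** Let $y(0)=1$ and $0<h<2c/(1+c)$. Run the estimator with the gain (7) and the input $Tu(k)=\pm h\,w(\theta(k))$, choosing the sign so that $\langle u,l^*-p\rangle\le0$. Then (3) holds and $y(k)^2\ge1+kh^2$, so $T\|u\|_\infty<\frac{2c}{1+c}\min_k y(k)$.

For this input, (4) requires $\gamma<1/(h\,y(k))$, which tends to zero. No constant positive gain satisfies (4) at all times.

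## V. Conclusion

In the unsigned angle, the gain bounds of [1] reduce to the single inequality (8). Contraction within the cone, on either side of the line of motion, is then the one-line estimate (9). Under the stated conditions on the steps, convergence depends on the estimate being on the landmark's side, which a curved path alone does not ensure. A natural next question is how to steer the agent so that this condition is reached from every initial estimate.
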